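# A Short Proof of the Entropy Criterion for Uniform Glivenko–Cantelli Classes

Claude

*Autonomous unpublished manuscript*

Dudley, Giné, and Zinn characterized the weak and strong uniform Glivenko–Cantelli properties of a class of bounded functions, under the image admissible Suslin condition. Each holds exactly when the class is uniformly bounded up to additive constants and, with those constants removed, has $\ell_p$ entropy $o(n)$ on $n$ points, for any one $p\in(0,\infty]$. We give a short, elementary proof of the full theorem. To bound the entropy, we turn each function into a probability density on the $n$ points. We then label the function by its approximate mean and by a sample of fixed size from that density. Functions with the same label are close in $\ell_2$. Neither Gaussian processes nor shattering are used.

**KEY WORDS:** Uniform laws of large numbers; metric entropy; empirical measures.

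## 1. INTRODUCTION

Let $(X,\mathcal A)$ be a measurable space and $\mathcal F$ a nonempty class of bounded, universally measurable real functions on $X$. A *law* is a probability measure on $\mathcal A$. Write $Qf:=\int f\,dQ$, and $\|G\|_{\mathcal F}:=\sup_{f\in\mathcal F}|G(f)|$ for $G\colon\mathcal F\to\mathbb R$. To $x\in X^n$ associate the law $\mu_x:=n^{-1}\sum_{i\le n}\delta_{x_i}$. Given a law $P$, let $X_1,X_2,\dots$ be the coordinates of $X^{\mathbb N}$ under $\Pr:=P^{\mathbb N}$, and let $P_n:=\mu_{(X_1,\dots,X_n)}$. Outer probability is denoted by $\Pr^*$.

Following Dudley, Giné, and Zinn,$^{(6)}$ call $\mathcal F$ a *weak uniform Glivenko–Cantelli class* if, for some real numbers $a_n(f,P)$ and all $\varepsilon>0$,

$$\lim_{n\to\infty}\sup_P\ {\Pr}^*\{\|P_n-a_n(\cdot,P)\|_{\mathcal F}>\varepsilon\}=0 .$$

Call it a *strong uniform Glivenko–Cantelli class* if, for all $\varepsilon>0$,

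$$\lim_{n\to\infty}\sup_P\ {\Pr}^*\Big\{\sup_{k\ge n}\|P_k-P\|_{\mathcal F}>\varepsilon\Big\}=0 .$$

Set $\mathcal F_0:=\mathcal F$ when $\mathcal F$ is uniformly bounded, and $\mathcal F_0:=\{f-\inf f: f\in\mathcal F\}$ when it is not. In both cases $\|P-Q\|_{\mathcal F_0}=\|P-Q\|_{\mathcal F}$ for all laws $P,Q$. For $x\in X^n$ and $0<p<\infty$, put

$$e_{x,p}(f,g):=\big(\mu_x|f-g|^p\big)^{\min(1,1/p)},\qquad e_{x,\infty}(f,g):=\max_{i\le n}|f(x_i)-g(x_i)| .$$

Let $N(\varepsilon,\mathcal G,e)$ be the least size of an *$\varepsilon$-net* of a class $\mathcal G$, that is, a subset having a member within $e$-distance $\varepsilon$ of each $f\in\mathcal G$. For $0<p\le\infty$, the entropy on $n$ points is

$$H_{n,p}(\varepsilon,\mathcal G):=\sup_{x\in X^n}\log N(\varepsilon,\mathcal G,e_{x,p}) .$$

Entropy criteria for a single law go back to Vapnik and Červonenkis.$^{(14),(15)}$ The criterion for uniformity over all laws is Theorem 6 of Ref. 6, restated as Theorem 1 below. If $\mathcal F_0$ is image admissible Suslin, then each of the two properties above holds if and only if $\mathcal F_0$ is uniformly bounded and $H_{n,p}(\varepsilon,\mathcal F_0)=o(n)$ for all $\varepsilon>0$.

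The hard part is the necessity of the entropy condition, to which we know two earlier approaches. The original proof passes to Rademacher averages, and then to Gaussian averages by a multiplier inequality of Giné and Zinn.$^{(7)}$ It compares the Gaussian average on a fixed sample with that on a resample, and ends with Sudakov's inequality.

The second approach, due to Alon, Ben-David, Cesa-Bianchi, and Haussler,$^{(2)}$ shows that the fat-shattering dimension is finite and bounds the entropy by a scale-sensitive form of Sauer's lemma. Sharper bounds of this kind were found by Mendelson and Vershynin$^{(10)}$ and recently, by way of partial concept classes, by Aiyer *et al.*$^{(1)}$ and by Alon, Hanneke, Moran, and Waknine.$^{(3)}$ Those papers give quantitative information that is not sought here.

We bound the entropy directly, by applying the hypothesis to a different law for each function. Suppose $|f|\le\frac12$ for all $f\in\mathcal F$, and let $Q_f$ have density $1+f-\mu_xf$ with respect to $\mu_x$. Then $(Q_f-Q_g)(f-g)$ is the variance of $f-g$ under $\mu_x$. In a uniform Glivenko–Cantelli class, each $Q_f$ is close in $\|\cdot\|_{\mathcal F}$ to one of at most $n^m$ empirical measures, where $m$ does not depend on $n$. These two facts give the bound (Proposition 2). Uniform boundedness follows from a look at two-point laws (Proposition 1), and a single count of lattice points handles all values of $p$. The only nonelementary result used is the measurable projection theorem, which ensures that certain suprema are measurable.

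The ingredients of Proposition 2 have precedents. Covering a convex hull by counting empirical averages is Maurey's method (see Pisier$^{(11)}$). Bounding a squared Hilbert distance by a dual pairing underlies Tomczak-Jaegermann's$^{(13)}$ duality theorem for entropy numbers. Benedek and Itai$^{(4)}$ bounded entropy by the sample size needed for learning, and Hu, Peale, and Reingold$^{(9)}$ extended their argument to dual norms defined by classes of functions. We know of no earlier proof of Theorem 1 along these lines. The proof of sufficiency is the classical symmetrization argument and is included for completeness.

Section 2 contains the two propositions, and Section 3 the theorem. At the end we observe that, for classes of bounded universally measurable functions, the weak and strong properties are equivalent even without the Suslin condition (Proposition 3).

## 2. WEAK UNIFORM GLIVENKO–CANTELLI CLASSES

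No Suslin condition is assumed in this section. The outer probability of an event $B\times X^{\mathbb N}$, with $B\subset X^m$, equals the outer $P^m$-measure of $B$. Indeed, if a measurable set $C$ includes the event, then by Fubini's theorem the points $y\in X^m$ whose sections $C_y$ have probability 1 form a measurable superset of $B$ of measure at most $\Pr(C)$.

The first proposition gives boundedness and replaces $a_n(f,P)$ by $Pf$. Its conclusions appear in Ref. 6, Propositions 4 and 10, with a different proof.

**Proposition 1.** Let $\mathcal F$ be a weak uniform Glivenko–Cantelli class. Then:

(i) $M:=\sup_{f\in\mathcal F}(\sup f-\inf f)<\infty$, so $\mathcal F_0$ is uniformly bounded.

(ii) For each $\delta\in(0,1)$ there is an $m$ such that, for every law $Q$, some measurable $D\subset X^m$ satisfies $Q^m(D)>1-\delta$ and $\|\mu_y-Q\|_{\mathcal F}\le\delta$ for all $y\in D$.

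*Proof.* Given $\eta>0$, the hypothesis provides an $m$ and, for each law $Q$, a measurable $D\subset X^m$ with $Q^m(D)>1-\eta$ on which $\|\mu_y-a_m(\cdot,Q)\|_{\mathcal F}\le\eta$. Thus

$$\|\mu_y-\mu_z\|_{\mathcal F}\le2\eta\qquad\text{for all } y,z\in D. \tag{1}$$

For (i), take $\eta=\frac12$. Given $u\ne v$ in $X$, let $Q=q\delta_u+(1-q)\delta_v$ with $q=2^{-1/m}$. Then $Q^m$ is a weighted sum of point masses on $\{u,v\}^m$, with weight $\frac12$ at $(u,\dots,u)$. Since $Q^m(D)>\frac12$, the set $D$ contains this point and at least one other point of $\{u,v\}^m$, in which $v$ occurs, say, $k\ge1$ times. By (1), $(k/m)|f(u)-f(v)|\le1$ for all $f\in\mathcal F$. Hence $M\le m$.

For (ii), take $\eta=\delta/(2+M)$. Let $y\in D$ and $f\in\mathcal F$. Since $Qf=\int\mu_zf\,dQ^m(z)$, integrating separately over $D$ and its complement gives

$$|\mu_yf-Qf|\le\int|\mu_yf-\mu_zf|\,dQ^m(z)\le2\eta+M\eta=\delta .\qquad\square$$

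The next proposition is the main step.

**Proposition 2.** Let $\mathcal G$ be a class of functions from $X$ into $[-\frac12,\frac12]$, and let $x\in X^n$, $m\ge1$, and $\varepsilon>0$. Suppose that for every convex combination $Q$ of $\delta_{x_1},\dots,\delta_{x_n}$ there is a $y\in\{x_1,\dots,x_n\}^m$ with $\|\mu_y-Q\|_{\mathcal G}\le\varepsilon^2/8$. Then

$$N(\varepsilon,\mathcal G,e_{x,2})\le\lceil2/\varepsilon\rceil\,n^m .$$

*Proof.* For $f\in\mathcal G$ let

$$Q_f:=\frac1n\sum_{i=1}^n\big(1+f(x_i)-\mu_xf\big)\,\delta_{x_i}.$$

The weights are nonnegative and sum to 1. Divide $[-\frac12,\frac12]$ into $\lceil2/\varepsilon\rceil$ intervals of length at most $\varepsilon/2$. Label $f$ by the interval containing $\mu_xf$ and by one $y\in\{x_1,\dots,x_n\}^m$ with $\|\mu_y-Q_f\|_{\mathcal G}\le\varepsilon^2/8$. There are at most $\lceil2/\varepsilon\rceil n^m$ labels.

Suppose $f$ and $g$ have the same label, and let $h:=f-g$. Then $|\mu_xh|\le\varepsilon/2$ and $\|Q_f-Q_g\|_{\mathcal G}\le\varepsilon^2/4$. Since $Q_f-Q_g$ has density $h-\mu_xh$ with respect to $\mu_x$,

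$$\mu_x(h^2)-(\mu_xh)^2=(Q_f-Q_g)f-(Q_f-Q_g)g\le\varepsilon^2/2 .$$

So $e_{x,2}(f,g)^2=\mu_x(h^2)<\varepsilon^2$. Choosing one function for each label that occurs gives an $\varepsilon$-net. $\square$

## 3. STRONG UNIFORM GLIVENKO–CANTELLI CLASSES AND ENTROPY

A class is *image admissible Suslin* if it can be written as $\{f_t:t\in T\}$, where $T$ is a Suslin measurable space and $(u,t)\mapsto f_t(u)$ is jointly measurable on $X\times T$. We use this condition only through the following form of the measurable projection theorem (see Ref. 5, Section 10.3). If $\Omega$ is a measurable space, $T$ is Suslin, and $\varphi\colon\Omega\times T\to\mathbb R$ is jointly measurable, then $\sup_t\varphi(\cdot,t)$ is universally measurable on $\Omega$.

**Theorem 1.** (Dudley, Giné, and Zinn.) Let $\mathcal F$ be a class of bounded functions for which $\mathcal F_0$ is image admissible Suslin. For each $p\in(0,\infty]$, these conditions are equivalent:

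(a) $\mathcal F$ is a weak uniform Glivenko–Cantelli class.

(b) $\mathcal F$ is a strong uniform Glivenko–Cantelli class.

(c$_p$) $\mathcal F_0$ is uniformly bounded, and $H_{n,p}(\varepsilon,\mathcal F_0)/n\to0$ as $n\to\infty$ for every $\varepsilon>0$.

*Proof.* Clearly (b) implies (a), with $a_n(f,P)=Pf$. So by Proposition 1(i), each of the conditions implies that $\mathcal F_0$ is uniformly bounded. None is affected by multiplying $\mathcal F$ by a positive constant, so we may assume $|f|\le\frac12$ for all $f\in\mathcal F_0$. Write $H_{n,p}(\varepsilon):=H_{n,p}(\varepsilon,\mathcal F_0)$. Three steps remain.

*(a) implies (c$_2$).* Let $0<\varepsilon<1$, and take $m$ from Proposition 1(ii) with $\delta=\varepsilon^2/8$. If $Q$ is a convex combination of $\delta_{x_1},\dots,\delta_{x_n}$, then the corresponding set $D$ meets $\{x_1,\dots,x_n\}^m$, because $Q^m(D)>0$. So Proposition 2 applies to $\mathcal F_0$ for every $n$ and $x\in X^n$, and

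$$H_{n,2}(\varepsilon)\le m\log n+\log\lceil2/\varepsilon\rceil=o(n).$$

*(c$_p$) is equivalent to (c$_\infty$) for $0<p<\infty$.* Since $e_{x,p}\le e_{x,\infty}^{\min(1,p)}$, (c$_\infty$) implies (c$_p$). For the converse we discretize the difference between a function and a nearby point of a net. This idea is used in Ref. 6, where it is credited to Talagrand; only the counting differs here.

Fix $\varepsilon,\lambda>0$ and let $\eta:=(\varepsilon^p/\lambda^2)^{\min(1,1/p)}$. Given $x\in X^n$, take a smallest $\eta$-net of $\mathcal F_0$ for $e_{x,p}$. Label $f\in\mathcal F_0$ by a member $g$ of the net with $e_{x,p}(f,g)\le\eta$ and by the vector $k\in\mathbb Z^n$, where $k_i$ is $(f(x_i)-g(x_i))/\varepsilon$ rounded toward zero. Functions with the same label are within $2\varepsilon$ for $e_{x,\infty}$. Also $\sum_i|k_i|^p\le n/\lambda^2$, so the number of possible vectors $k$ is at most

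$$\sum_{k\in\mathbb Z^n}\exp\Big(\frac n\lambda-\lambda\sum_{i=1}^n|k_i|^p\Big)=\Big(e^{1/\lambda}\sum_{j\in\mathbb Z}e^{-\lambda|j|^p}\Big)^n .$$

Therefore

$$\frac{H_{n,\infty}(2\varepsilon)}n\le\frac{H_{n,p}(\eta)}n+\frac1\lambda+\log\sum_{j\in\mathbb Z}e^{-\lambda|j|^p}.$$

Let $n\to\infty$ and then $\lambda\to\infty$. The last sum tends to 1 by dominated convergence, so (c$_p$) implies (c$_\infty$).

*(c$_\infty$) implies (b).* This is the symmetrization of Vapnik and Červonenkis,$^{(14),(15)}$ applied to an exponential moment. Fix a law $P$ and $\varepsilon>0$. For $s\in\{-1,1\}^n$ and $x\in X^{2n}$, let

$$Z_s(x):=\sup_{f\in\mathcal F_0}\Big|\sum_{i=1}^ns_i\big(f(x_i)-f(x_{n+i})\big)\Big| .$$

By the projection theorem each $Z_s$ is universally measurable. So is $\|P_n-P\|_{\mathcal F_0}$, since $t\mapsto Pf_t$ is measurable by Fubini's theorem. Exchanging $x_i$ with $x_{n+i}$ preserves $P^{2n}$, so all the $Z_s$ have the same distribution. Jensen's inequality in the last $n$ coordinates then gives

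$$E\exp\big(\varepsilon n\|P_n-P\|_{\mathcal F}\big)\le\int e^{\varepsilon Z_{(1,\dots,1)}}\,dP^{2n}=\int2^{-n}\sum_se^{\varepsilon Z_s}\,dP^{2n}. \tag{2}$$

Fix $x$. Restricting the supremum in $Z_s(x)$ to a smallest $\varepsilon$-net for $e_{x,\infty}$ lowers it by at most $2n\varepsilon$. For each $g$ in the net, the numbers $b_i:=g(x_i)-g(x_{n+i})$ lie in $[-1,1]$, so

$$2^{-n}\sum_s\exp\Big(\varepsilon\Big|\sum_is_ib_i\Big|\Big)\le2\prod_i\cosh(\varepsilon b_i)\le2e^{n\varepsilon^2/2}.$$

Summing over the net shows that the last integrand in (2) is everywhere at most $2\exp(H_{2n,\infty}(\varepsilon)+5n\varepsilon^2/2)$. By Markov's inequality,

$${\Pr}^*\{\|P_n-P\|_{\mathcal F}>3\varepsilon\}\le2\exp\big(H_{2n,\infty}(\varepsilon)-n\varepsilon^2/2\big).$$

The right side does not depend on $P$, and by (c$_\infty$) it is at most $2e^{-n\varepsilon^2/4}$ for large $n$. These bounds are summable, so (b) follows. $\square$

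**Remark.** The Suslin condition was used only to deduce (b) from (c$_\infty$). Some measurability is needed for that step, as the examples after Theorem 6 in Ref. 6 show.

Ref. 6 leaves open whether (a) and (b) remain equivalent when the Suslin condition is dropped. Proposition 1 answers this when combined with the familiar subadditivity of $n\|P_n-P\|_{\mathcal F}$ (compare Steele$^{(12)}$).

**Proposition 3.** A weak uniform Glivenko–Cantelli class of bounded, universally measurable functions is a strong uniform Glivenko–Cantelli class.

*Proof.* Fix $\delta\in(0,1)$ and take $M$ and $m$ from Proposition 1. Given a law $P$, let $D$ be the corresponding set. Cut $X_1,X_2,\dots$ into consecutive blocks of length $m$, and let $B_k$ count those among the first $k$ blocks that are not in $D$. Then $B_k$ is binomial with $EB_k<\delta k$. Hoeffding's$^{(8)}$ inequality for a binomial variable gives

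$$\Pr\{B_k>2\delta k\}\le\Pr\{B_k-EB_k\ge\delta k\}\le e^{-2k\delta^2}.$$

Let $n\ge m$ and $k=\lfloor n/m\rfloor$. A block in $D$ contributes at most $m\delta$ to $n\|P_n-P\|_{\mathcal F}$. Any other block, including an incomplete last one, contributes at most $mM$. So $\|P_n-P\|_{\mathcal F}\le\delta+M(B_k+1)/k$ everywhere. Hence for integers $r\ge1/\delta$,

$${\Pr}^*\Big\{\sup_{n\ge rm}\|P_n-P\|_{\mathcal F}>(1+3M)\delta\Big\}\le\sum_{k\ge r}e^{-2k\delta^2}.$$

The right side does not depend on $P$ and tends to 0 as $r\to\infty$. Since $\delta$ was arbitrary, the result follows. $\square$
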